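# Hard Instances Hide Easy Ones: Minimax pass@k Scaling when Latent Difficulty Depends on the Input

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latent Instance Difficulty (LID) model of Levi (2026) draws each instance's difficulty independently of its features. That paper suggests that dependence would mainly change constants and leave the exponents intact. We determine how far this holds in the minimax sense. We fix the Gamma difficulty law, with index $\beta>2$, and the feature covariance, with eigenvalues $j^{-1-\alpha}$ in dimension $d\ge N$. We take the worst case over all compatible joint laws, including non-Gaussian ones, and over teachers with bounded coordinates.

Let $a=\alpha/(1+\alpha)$. For $\log k\le\sqrt N$, the optimal pass@$k$ failure rate after $N$ training samples is $k^{-\beta}+N^{-\nu}$, up to factors logarithmic in $k$ and $N$, where
$$\nu=a\min\Big\{1,\frac{\beta+3/2}{\beta+2a}\Big\}.$$
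Under independence the exponent is $a$, so dependence leaves it unchanged exactly when $\alpha\le3$. Ridge regression falls short of $\nu$ for every $\alpha$, however it is tuned.

If the model instead proposes $k\le N^\kappa$ answers, with $\kappa<1/2$, the optimal failure rate is $(k^2N^a)^{-\beta/(\beta+2a)}+k^{-2/(1+\alpha)}N^{-a}$, up to constants. The first term is absent under independence.

## 1 Introduction

Training scaling laws are commonly traced to the spectrum of the data (Maloney et al., 2022). Inference scaling laws, which describe the gain from repeated verified attempts (Brown et al., 2024), are traced to a tail of difficult instances (Levi, 2024; Schaeffer et al., 2025). The LID model places both in one regression problem, with a spectral index $\alpha$ and a difficulty index $\beta$ (Levi, 2026).

In that model an input carries no information about its difficulty. Yet rare kinds of question may also be the ones on which annotators or teacher models are least reliable. Comment (iii) in Section 3 of Levi (2026) anticipates that such dependence would primarily affect constants and crossovers. We ask: *which scaling laws can be guaranteed once independence is dropped?*

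**Setting.** We keep the covariance and the difficulty law of the LID model, and allow any dependence between features and difficulty. The learner sees one label per input and may use any algorithm. We work in the overparameterized regime $d\ge N$, with $\beta>2$ and teacher coordinates in $[-1,1]$. All rates are worst-case over this class.

**Overview and contributions.**

- **The joint law of error and difficulty.** We find the minimax probability that an instance has noise level at most $w$ and is mispredicted by more than $r$. The result covers all $w\ge r$, with $r$ between a constant and $N^\kappa$, $\kappa<1/2$. One learner attains it at all these scales, up to constants if $\alpha\neq3$ and up to $\log^2N$ if $\alpha=3$.
- **A threshold at $\alpha=3$.** In the original pass@$k$ protocol, dependence worsens the optimal exponent if and only if $\alpha>3$. This loss disappears if the training difficulties are revealed.
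- **A limit on ridge regression.** For every $\alpha$, its worst-case exponent in that protocol is strictly below the optimum.
- **A two-tail law for model draws.** When the model proposes the answers, dependence changes both the training and the inference exponent, for every $\alpha$. The minimax inference exponent rises with training from $2/(1+\alpha)$ to $2\beta/(\beta+2a)$.

## 2 Related Work

**Training and inference scaling laws.** Levi (2026) derives the intrinsic term $k^{-\beta}$. That paper also argues for a training-dependent correction when the prediction error is sub-Gaussian and independent, or nearly independent, of difficulty. We use neither assumption. Chen et al. (2025) relate training to pass@$k$ through coverage bounds for maximum likelihood. Our hard tasks use one-hot features with Zipf frequencies, as in Hutter (2021) and Michaud et al. (2023).

**Unknown variances.** The closest statistical work estimates a common mean from Gaussians with unknown, unequal variances (Chierichetti et al., 2014). Liang and Yuan (2020) prove lower bounds by hiding precise samples among noisy ones. Lemma 5.1 is a Fisher-information form of their idea. Compton and Valiant (2024) nearly match those bounds by testing the balance of samples in windows of many widths.

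Compton and Schramm (2026) extend this approach to linear regression. They also use tests restricted to inputs on which two candidates differ. They assume well-conditioned sub-Gaussian features and noise independent of the features, and their guarantee needs more samples than dimensions. We borrow these testing ideas in a setting where none of the three conditions is assumed.

**Estimation by comparisons.** Our learner is a tournament over finite nets, in the style of Birgé (2006) and Baraud et al. (2017). The main new step is a variance bound that trades the distance between two candidates against the difficulty of the instances on which they err. Chaining with this bound produces the threshold $\alpha=3$.

Section 3 defines the model, Section 4 states the scaling laws, and Section 5 constructs the hard tasks. Section 6 concludes. Proofs are in the appendices.

## 3 The Coupled Latent Instance Difficulty Setting

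**Definition 3.1 (Coupled LID task).** Fix $\alpha>0$ and $\beta>2$. A task is a joint law of $(x,\tau)$ and a teacher $\theta^*$ with the following properties.

1. **Features.** The input $x\in\mathbb R^d$ has mean zero and covariance $\operatorname{diag}(j^{-1-\alpha})_{j\le d}$.
2. **Latent difficulty.** The precision has marginal law $\tau\sim\mathrm{Gamma}(\beta/2,1)$. We call $\sigma=\tau^{-1/2}$ the noise level.
3. **Labels.** The teacher lies in $\Theta=[-1,1]^d$, and $f^*(x)=x^\top\theta^*$. A label is $y=f^*(x)+\sigma Z$, with $Z\sim\mathcal N(0,1)$ independent of $(x,\tau)$.

A task is *independent* if $\tau$ is independent of $x$.

**Comments.** (i) Independent tasks are those of Definition 3.1 in Levi (2026), with unit noise scale and a specified teacher class. That definition also constrains only the mean and covariance of the features. (ii) We write
$$a=\frac{\alpha}{1+\alpha}.$$
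In the corresponding Gaussian sequence model with constant noise level $w$, the minimax squared error is of order $(w^2/N)^a$ (Donoho et al., 1990).

### 3.1 Training and Inference Setup

The learner receives $N$ i.i.d. pairs $(x_i,y_i)$. It knows $\alpha$, $\beta$ and the verifier's tolerance $\delta>0$. On a fresh instance $(x,\tau)$ it sees only $x$. For a predictor $\hat f$, write $B=\hat f(x)-f^*(x)$. Probabilities include the training data and any randomization by the learner.

**Target draws.** This is the protocol of Levi (2026). One prediction is compared with $k$ fresh labels of the test instance, and passes if any of them lies within $\delta$. The minimax failure rate is
$$\mathcal L^{\rm td}(k;N)=\inf_{\rm learners}\ \sup_{\rm tasks}\ \mathbb E(1-S)^k,\qquad S=\mathbb P(|B-\sigma Z|\le\delta\mid B,\sigma).$$

**Model draws.** The learner proposes $k$ numbers, and passes if one lies within $\delta$ of $f^*(x)$. This corresponds to training on a noisy teacher and being checked against the correct answer. Its minimax failure rate is denoted $\mathcal L^{\rm md}(k;N)$.

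**Standing conventions.** Fix $0<\kappa<1/2$. Positive constants $c,C,\epsilon$, and those implicit in $\asymp$, depend only on $\alpha,\beta,\delta,\kappa$. Every result assumes that $N$ exceeds such a constant and that $d\ge N$. Set $\Lambda_N=\log^2N$ if $\alpha=3$, and $\Lambda_N=1$ otherwise.

## 4 Theoretical Analysis of Scaling Laws

### 4.1 Training scaling law at each difficulty level

Under target draws, a large error is most harmful on a low-noise instance, whose labels rarely stray far enough to meet the prediction. We therefore track error and noise level together. Define
$$m(r,w)=\frac1{r^2}\Big(\frac{w^2}{N}\Big)^a,\qquad s_r=\max\big\{r,\ (r^2N^a)^{1/(\beta+2a)}\big\},\qquad p_r=m(r,s_r),$$
and
$$M(r,w)=p_r\,\min\{1,w/s_r\}^{\min\{2a,\,3/2\}}.\tag{1}$$

**Theorem 4.1 (Joint law of error and difficulty).** Consider $\delta/2\le r\le N^\kappa$ and $r\le w\le\infty$.

(a) There is one learner, with output in $\Theta$, such that for every task and every such pair $(r,w)$,
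$$\mathbb P(|B|>r,\ \sigma\le w)\le C\Lambda_N M(r,w).$$

(b) For every such pair and every learner, some task has
$$\mathbb P(|B|>r,\ \sigma\le w)\ge c\,M(r,w).$$

The formula has a simple reading. Giving noise level $z$ to the rarest inputs leaves a fraction $m(r,z)\propto z^{2a}$ of instances unlearned. Among these, a proportion $(w/z)^{3/2}$ can have the smaller noise level $w$ without helping the learner. Raising $z$ therefore increases the number of mispredicted easy instances exactly when $2a>3/2$, that is, when $\alpha>3$. Only a fraction of order $z^{-\beta}$ of instances have noise level near $z$, which stops this process at $z=s_r$.

### 4.2 Inference scaling laws

**Theorem 4.2 (Target draws).** Let
$$\nu=\begin{cases}a,&\alpha\le3,\\[2pt] a\,\dfrac{\beta+3/2}{\beta+2a},&\alpha>3.\end{cases}$$
For $1\le k\le e^{\sqrt N}$,
$$c\Big(k^{-\beta}+\frac{N^{-\nu}}{\log 2k}\Big)\le\mathcal L^{\rm td}(k;N)\le C\big(k^{-\beta}+\Lambda_NN^{-\nu}\big).$$
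The same bounds hold with $\nu$ replaced by $a$, and $\Lambda_N$ by $1$, in each of two cases:

- the supremum is restricted to independent tasks;
- the learner is told the precisions of its training instances.

For $\alpha>3$ we have $\nu<a$. The loss thus requires difficulty to be both input-dependent and unobserved. The learner studied in Levi (2026) loses more.

**Proposition 4.3 (Ridge regression).** For each $1\le k\le e^{\sqrt N}$, there is a task on which ridge regression has target-draw failure rate at least
$$\frac{c\,N^{-a\beta/(\beta+2a)}}{\log 2k}.$$
This holds for every penalty, including data-dependent penalties and the ridgeless limit. For every $\alpha$, $a\beta/(\beta+2a)<\nu$.

For model draws we obtain the rate without logarithmic factors.

**Theorem 4.4 (Two-tail law for model draws).** For $1\le k\le N^\kappa$,
$$\mathcal L^{\rm md}(k;N)\asymp(k^2N^a)^{-\beta/(\beta+2a)}+k^{-2/(1+\alpha)}N^{-a}.\tag{2}$$
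Over independent tasks, the minimax rate is of order $k^{-2/(1+\alpha)}N^{-a}$.

The two terms cross at $N^a=k^{\beta+2a-2}$, where both equal $k^{-\beta}$. With less training data, the exponent of $k$ is $2/(1+\alpha)$. With more, it rises to $2\beta/(\beta+2a)$. This plateau depends on the spectrum and lies below $2$, hence below $\beta$.

### 4.3 Compute allocation

**Corollary 4.5.** Fix unit costs $c_N,c_k>0$. Let the budget $\mathcal C\to\infty$, with $d\ge\mathcal C/c_N$. Then
$$\min_{Nc_N+kc_k\le\mathcal C}\mathcal L^{\rm td}(k;N)=\mathcal C^{-\nu+o(1)}.$$
This exponent is attained by taking $k=\lceil\mathcal C^{\nu/\beta}\rceil$ and spending the rest on training.

For model draws, (2) gives exchange rates between the two resources. In its second term, doubling $k$ is worth a factor $2^{2/\alpha}$ in $N$. In its first term it is worth $4\cdot2^{2/\alpha}$, whatever the value of $\beta$.

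## 5 Explicit Hard Tasks

All lower bounds on the training terms come from one family. Fix $r,w\ge\delta/2$, and let $\mu$ be the law of $\sigma$. For $j\ge1$, put
$$q_j=\frac{j^{-1-\alpha}}{4r^2},\qquad Q_j=\sum_{i=j}^\infty q_i .$$
Let $j_1$ be the first index with $4Q_j\le\min\{\mu((w,\infty)),\mu([w/2,w])\}$. For $j\ge j_1$, define $z_j\ge w$ by $\mu((z_j,\infty))=4Q_j$.

Let $G_j^{\rm hard}$ be $\mu$ conditioned on $(z_j,z_{j+1}]$, and let $G^{\rm easy}$ be $\mu$ conditioned on $[w/2,w]$. As measures,
$$\sum_{j\ge j_1}q_jG_j^{\rm hard}\le\mu/4,\qquad \sum_{j\ge j_1}q_jG^{\rm easy}\le\mu/4.\tag{3}$$

Take either $G_j=\mu$ for all $j$, or mixtures $G_j=(1-\rho_j)G^{\rm hard}_j+\rho_jG^{\rm easy}$. Generate an instance as follows, using independent fair signs.

- For $j_1\le j\le d$, draw *skill $j$* with probability $q_j$. Set $x=\pm2r\,e_j$ and draw $\sigma\sim G_j$.
- With the remaining probability $q_0\ge3/4$, set $x_i=\pm(i^{-1-\alpha}/q_0)^{1/2}$ for $i<j_1$ and $x_i=0$ otherwise. Draw $\sigma$ from $(\mu-\sum_{j=j_1}^dq_jG_j)/q_0$.

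The last measure is a probability law, by (3). The covariance and the Gamma marginal are exactly those of Definition 3.1, and $\|x\|\le Cr$. The choice $G_j=\mu$ gives an independent task.

### 5.1 Test Case I: masking

The *masked* task takes $\rho_j=\frac12(w/z_j)^{3/2}$. Rarer skills are noisier, but each retains some easy instances. These add at most a constant factor to the information bound $z_j^{-2}$ for a hard label.

**Lemma 5.1 (Masking).** Let $w\le z$ and $\rho\le\frac12(w/z)^{3/2}$. Draw $\sigma$ from a law on $[w/2,w]$ with probability $\rho$, and otherwise from a law on $[z,Kz]$. Then the density $g$ of $\sigma Z$ has Fisher information
$$I(g)=\int (g')^2/g\le CK/z^2,$$
with $C$ absolute.

### 5.2 Test Case II: equal proportions

Take $\rho_j=1/2$. Half the instances of each skill are now easy, but ridge regression averages their labels with the noisy ones. This task proves Proposition 4.3.

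## 6 Discussion and Conclusion

We have determined the minimax cost of removing independence from the overparameterized LID model. Under target draws, the exponents survive for $\alpha\le3$, provided ridge regression is replaced by a better learner. For $\alpha>3$ no learner preserves them. Under model draws, dependence introduces a new power law for every spectrum.

**Limitations.** Our hard tasks have sparse features, so the lower bounds do not apply to the subclass of Gaussian features. The hard task depends on $k$, so the slopes in (2) describe the minimax envelope and need not describe one fixed task. The optimal learner uses exhaustive search and knows $\alpha$, $\beta$ and the eigenbasis of the covariance. We do not determine the logarithmic factors in Theorem 4.2, or in Theorem 4.1 at $\alpha=3$.

## References

- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.
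- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques*, 2006.
- B. Brown et al. Large language monkeys: scaling inference compute with repeated sampling. Preprint, 2024.
- F. Chen et al. The coverage principle: how pre-training enables post-training. arXiv:2510.15020, 2025.
- F. Chierichetti, A. Dasgupta, R. Kumar and S. Lattanzi. Learning entangled single-sample Gaussians. *SODA*, 2014.
- S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
- S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024.
- D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.
- M. Hutter. Learning curve theory. Preprint, 2021.
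- N. Levi. A simple model of inference scaling laws. Preprint, 2024.
- N. Levi. Learning shrinks the hard tail: training-dependent inference scaling in a solvable linear model. arXiv:2601.03764, 2026.
- Y. Liang and H. Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*, 2020.
- A. Maloney, D. Roberts and J. Sully. A solvable model of neural scaling laws. Preprint, 2022.
- E. Michaud, Z. Liu, U. Girit and M. Tegmark. The quantization model of neural scaling. *NeurIPS*, 2023.
- R. Schaeffer et al. How do large language monkeys get their power (laws)? *ICML*, 2025.

## Appendix A. Notation and elementary estimates

The Gamma density gives
$$\mathbb P(\sigma>z)\asymp\mathbb P(z/2\le\sigma\le z)\asymp z^{-\beta}\qquad(z\ge\delta/4).\tag{4}$$

Let $\delta/2\le r\le N^\kappa$. The equation $m(r,z)=z^{-\beta}$ has solution $z=(r^2N^a)^{1/(\beta+2a)}$. Hence
$$p_r\ge s_r^{-\beta},\quad\text{with equality if }s_r>r,\tag{5}$$
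and
$$p_r=\max\big\{(r^2N^a)^{-\beta/(\beta+2a)},\ r^{-2/(1+\alpha)}N^{-a}\big\}.\tag{6}$$
Since $\beta>2$ and $\kappa<1/2$, we have $s_r^2\le N^{1-\epsilon}$. In particular $p_r\to0$ uniformly in $r$. For $r\le w\le s_r$,
$$M(r,w)=\max\{m(r,w),\ p_r(w/s_r)^{3/2}\}\ge m(r,r)\ge1/N.\tag{7}$$

We identify $\theta\in\Theta$ with the function $x\mapsto x^\top\theta$, and write $\|f\|^2=\mathbb Ef(x)^2$. This norm is the same for all tasks. The average over the training set is $\mathbb E_N$.

## Appendix B. Lower bounds

### B.1 Proof of Lemma 5.1

Write $g=(1-\rho)g_H+\rho g_E$ for the hard and easy components. Since $g\ge(1-\rho)g_H\ge g_H/2$,
$$I(g)\le2I(g_H)+4\rho^2\int (g_E')^2/g_H.$$
Convexity of Fisher information gives $I(g_H)\le z^{-2}$. Because $w\le z$,
$$g_H(u)\ge\frac{c}{Kz}e^{-u^2/(2w^2)},\qquad |g_E'(u)|\le\frac{C|u|}{w^3}e^{-u^2/(2w^2)}.$$
The integral is therefore at most $CKz/w^3$. The bound $\rho^2\le w^3/(4z^3)$ completes the proof. ∎

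### B.2 Hidden skills

To treat both protocols, let the learner output a set $A(x)\subset\mathbb R$ of Lebesgue measure at most $2r$. A *miss* is the event $f^*(x)\notin A(x)$. A predictor corresponds to $A(x)=[\hat f(x)-r,\hat f(x)+r]$.

**Proposition B.1.** Let $\delta/2\le r\le N^\kappa$ and $\delta/2\le w\le s_r$. In each case below, every such learner obeys the stated bound for some teacher.

(i) If $w\le\delta$, the independent task $G_j=\mu$ gives $\mathbb P(\text{miss},\sigma\le w)\ge c\,m(r,r)$. This holds even if the training precisions are revealed.

(ii) If $m(r,w)\le w^{-\beta}$, the task $G_j=G^{\rm easy}$ gives $\mathbb P(\text{miss},\sigma\le w)\ge c\,m(r,w)$.

(iii) If $p_r\le w^{-\beta}$, the masked task gives $\mathbb P(\text{miss},\sigma\le w)\ge c\,p_r(w/s_r)^{3/2}$.

(iv) If $p_r\le w^{-\beta}$, the masked task gives $\mathbb P(\text{miss})\ge c\,p_r$.

*Proof.* Draw $\theta^*_j$ independently and uniformly from $[-1,1]$ for $j\ge j_1$, and set the other coordinates to zero. It suffices to prove the bounds on average over this prior.

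Let $I_j$ be the Fisher information of the noise density of skill $j$. We use the squared Hellinger distance $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz, translating a density $g$ by $v$ gives $\mathsf H^2\le v^2I(g)/4$. Replacing $\theta_j^*$ by zero thus changes the law of one training pair by
$$\mathsf H^2\le q_j\min\{2,r^2I_j\}.$$
The bound $2q_j$ also holds when precisions are revealed.

Call skill $j$ *hidden* if $Nq_j\min\{2,r^2I_j\}\le1/16$. Squared Hellinger distance is subadditive over products, and total variation is at most $\mathsf H$. For a hidden skill, the replacement therefore changes the law of the training set by at most $1/4$ in total variation.

Fix the other teacher coordinates and a test input $x=\pm2re_j$. If the training data were generated with $\theta_j^*$ replaced by zero, $A(x)$ would be independent of $f^*(x)$. The latter is uniform on $[-2r,2r]$, so a miss would have probability at least $1/2$. With the actual data, it has probability at least $1/4$. Given $x$, the test noise level is independent of this event. Hence, for every $z\le\infty$,
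$$\mathbb P(\text{miss},\sigma\le z)\ge\frac14\sum_{j\ \rm hidden}q_j\,G_j((0,z]).\tag{8}$$

Set $\varsigma=r$ in case (i), $\varsigma=w$ in case (ii), and $\varsigma=s_r$ in the other cases. For a large constant $K_0$, consider the skills
$$J\le j\le2J,\qquad J=\big\lceil K_0(N/\varsigma^2)^{1/(1+\alpha)}\big\rceil.$$
We have $2J\le N\le d$ for large $N$. With constants independent of $K_0$,
$$Q_J\asymp Q_{2J}\asymp\sum_{j=J}^{2J}q_j\asymp K_0^{-\alpha}m(r,\varsigma),\qquad Nj^{-1-\alpha}\le K_0^{-1-\alpha}\varsigma^2.\tag{9}$$
In every case $m(r,\varsigma)\le w^{-\beta}$; in case (i) this follows from $p_r\to0$. So (4) gives $J\ge j_1$ when $K_0$ is large.

By (9), these skills are hidden for large $K_0$ provided $\min\{r^{-2},I_j\}\le C\varsigma^{-2}$, with $C$ independent of $K_0$. We check this condition.

- It is immediate whenever $\varsigma=r$.
- In case (ii), convexity gives $I_j\le4/w^2$.
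- In the masked task with $s_r>r$, (4) gives $z_j\asymp Q_j^{-1/\beta}$ and $z_{j+1}\le Cz_j$. By (5) and (9), $z_j\ge cs_r$. Lemma 5.1 then gives $I_j\le C/s_r^2$.

Now fix $K_0$. The fraction $G_j((0,w])$ is at least $c$ in case (i), and equals $1$ in case (ii). In the masked task, $z_j\le Cp_r^{-1/\beta}\le Cs_r$, so this fraction is at least $c(w/s_r)^{3/2}$. Substitute into (8), taking $z=\infty$ for (iv). ∎

### B.3 Proof of Theorem 4.1(b)

If $s_r=r$, then $M(r,w)=m(r,r)$. Apply Proposition B.1(i) with noise threshold $\delta/2\le w$.

If $s_r>r$, we may assume $w\le s_r$, since $M$ is constant in $w$ beyond $s_r$. Then $m(r,w)\le p_r=s_r^{-\beta}\le w^{-\beta}$. Parts (ii) and (iii) give the two terms of (7). ∎

## Appendix C. The optimal learner

### C.1 Construction

**Rounding.** For $\ell\ge0$ and $n=2^\ell$, define $\Pi_\ell:\Theta\to\Theta$ as follows. Set coordinates $j>n$ to zero. Round each coordinate $j\le n$ toward zero, to a multiple of $(j/n)^{(1+\alpha)/2}$.

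Each rounded coordinate contributes at most $n^{-1-\alpha}$ to the squared error, and takes at most $3(n/j)^{(1+\alpha)/2}$ values. Since $\sum_{j\le n}\log(n/j)\le n$,
$$\|f-\Pi_\ell f\|^2\le C2^{-\ell\alpha},\qquad\log|\Pi_\ell\Theta|\le C2^\ell.\tag{10}$$

**Scales.** Let $\mathcal I$ consist of the pairs $(r,w)$ with $r=2^i\delta/2\le N^\kappa$ and $w=2^jr\le s_r$, for integers $i,j\ge0$. There are $O(\log^2N)$ pairs. For a given pair, write $M=M(r,w)$ and $\varepsilon_\ell=2^{-\ell\alpha}/r^2$. Let $L$ be the first level with $\varepsilon_L\le M$.

**Comparisons.** Put $\phi(u)=\min\{1,(2u-1)_+\}$ and $\psi(u)=ue^{-u^2/2}$. With $f,g$ evaluated at $x$, define
$$F(f,g)=\phi\Big(\frac{f-g}{r}\Big)\Big[\psi\Big(\frac{y-f+r/4}{w}\Big)+\psi\Big(\frac{y-g-r/4}{w}\Big)\Big].$$
Let $\Psi(f,g)=F(f,g)-F(g,f)$, and set
$$T_{r,w}(f,g)=\frac{w}{rM}\,\mathbb E_N\Psi(\Pi_Lf,\Pi_Lg),$$
$$U(f,g)=\max_{\mathcal I}T_{r,w}(f,g)+\min_{\mathcal I}T_{r,w}(f,g).$$
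Both statistics are antisymmetric in $(f,g)$. The learner outputs
$$\hat f\in\arg\min_{g\in\Theta}\max_{f\in\Theta}U(f,g).$$
Only finitely many patterns of roundings occur, so this is a finite search over fixed representatives.

**The quantity to control.** Define
$$v_g=\phi(|f^*-g|/r)^2,\qquad D_{r,w}(g)=\frac{\mathbb E[v_g\mathbf 1\{\sigma\le w\}]}{M(r,w)},\qquad D(g)=\max_{\mathcal I}D_{r,w}(g).$$
By (7), $D(g)\le N$. For $(r,w)\in\mathcal I$ and every $z\in[w,\infty]$,
$$\mathbb E[v_g\mathbf 1\{\sigma\le z\}]\le C(1+D(g))\,M(r,z).\tag{11}$$
To see this, round $z$ up to a window in $\mathcal I$ if possible. Otherwise $z$ exceeds the largest window, which exceeds $s_r/2$. Then $M(r,z)\asymp p_r$, and the instances beyond that window have mass at most $Cs_r^{-\beta}\le Cp_r$.

In the next two subsections, fix $(r,w)\in\mathcal I$ and write
$$f_0=\Pi_Lf^*,\qquad\bar g=\Pi_Lg,\qquad u_{\bar g}=\phi(|f_0-\bar g|/r)^2,\qquad\Psi_{\bar g}=\Psi(f_0,\bar g).$$
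Since $\phi$ is Lipschitz, (10) gives
$$u_{\bar g}\le2v_g+\xi_g,\qquad v_g\le2u_{\bar g}+\xi_g,\qquad\xi_g\ge0,\qquad\mathbb E\xi_g\le CM.\tag{12}$$

### C.2 The mean of a comparison

**Lemma C.1.** For every $g\in\Theta$,
$$\frac{w}{rM}\,\mathbb E\Psi_{\bar g}\ge cD_{r,w}(g)-C.$$

*Proof.* Condition on $(x,\sigma)$. A Gaussian integral gives
$$\chi(b):=\mathbb E_Z\,\psi\Big(\frac{b+\sigma Z}{w}\Big)=\frac{bw^2}{(w^2+\sigma^2)^{3/2}}\exp\Big(-\frac{b^2}{2(w^2+\sigma^2)}\Big).$$
Thus $\chi(b)$ has the sign of $b$, and $|\chi(b)|\le|b|/w$.

Put $e=f^*-f_0$ and $h=f_0-\bar g$. If $|h|\le r/2$, both $\Psi_{\bar g}$ and $u_{\bar g}$ vanish. The case $h<-r/2$ reduces to $h>r/2$ by reversing the signs of $e$, $h$ and $Z$. For $h>r/2$, the conditional mean is
$$\phi(h/r)\,[\chi(b_1)+\chi(b_2)],\qquad b_1=e+r/4,\qquad b_2=e+h-r/4\ge b_1.$$

Suppose $|e|\le r/8$. Then $r/8\le b_1\le3r/8\le w$, so both terms are nonnegative. If also $\sigma\le w$, then $\chi(b_1)\ge cr/w$.

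Suppose $|e|>r/8$. Then each $\chi(b_i)\ge-|e|/w\ge-8e^2/(rw)$, and $u_{\bar g}\le64e^2/r^2$.

In all cases,
$$\mathbb E[\Psi_{\bar g}\mid x,\sigma]\ge\frac rw\Big(c\,u_{\bar g}\mathbf 1\{\sigma\le w\}-C\frac{e^2}{r^2}\Big).\tag{13}$$
Take expectations, and use $\mathbb Ee^2\le Cr^2M$ together with (12). ∎

### C.3 Fluctuations and the threshold

For $t\ge1$, let $\mathcal G=\{\bar g:D(g)\le t\}$. This is a deterministic finite set containing $f_0$.

**Lemma C.2 (Variance bound).** For $g_1,g_2\in\mathcal G$,
$$\mathbb E(\Psi_{g_1}-\Psi_{g_2})^2\le Ct\,M^{2/3}\min\big\{p_r,\ \|g_1-g_2\|^2/r^2\big\}^{1/3}.$$

*Proof.* Put $\omega=\min\{1,w/\sigma\}$. Both $\psi$ and $\psi'$ are bounded and square integrable. Given $\sigma$, the density of $(b+\sigma Z)/w$ is at most $w/\sigma$. So $\psi$ and $\psi'$, evaluated at this variable, have conditional second moments at most $C\omega$, uniformly in $b$.

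We can bound $\Psi_{g_1}$ and $\Psi_{g_2}$ separately. We can also bound their difference by integrating $\psi'$ and using that $\phi$ is Lipschitz and $w\ge r$. Together these give
$$\mathbb E[(\Psi_{g_1}-\Psi_{g_2})^2\mid x,\sigma]\le C\omega V,\qquad V=\min\{u_{g_1}+u_{g_2},\ (g_1-g_2)^2/r^2\}.$$

By (1), $M(r,wz)\le Mz^{3/2}$ for $z\ge1$. Thus (11) and (12) yield
$$\mathbb E[V\mathbf 1\{\sigma\le wz\}]\le CtMz^{3/2},\qquad\mathbb EV\le Ctp_r.$$
Since $\omega=\int_1^\infty\mathbf 1\{\sigma\le wz\}z^{-2}\,dz$,
$$\mathbb E[\omega V]\le C\int_0^\infty\min\{tMz^{3/2},\mathbb EV\}\frac{dz}{z^2}=3C(tM)^{2/3}(\mathbb EV)^{1/3}.$$
The claim follows from $\mathbb EV\le\min\{Ctp_r,\|g_1-g_2\|^2/r^2\}$. ∎

**Lemma C.3.** With probability at least $1-Ce^{-N^\epsilon}$,
$$\max_{\bar g\in\mathcal G}|(\mathbb E_N-\mathbb E)\Psi_{\bar g}|\le C\sqrt{t\Lambda_N}\;\frac{rM}{w}.$$

*Proof.* Let $L_0\le L$ be the first level with $\varepsilon_{L_0}\le p_r$. The definitions and $s_r^2\le N^{1-\epsilon}$ give, after decreasing $\epsilon$,
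$$\varepsilon_{L_0}\asymp p_r,\qquad\varepsilon_L\asymp M,\qquad2^{L_0}\ge N^\epsilon,\qquad\frac{2^{L_0}}N\asymp\frac{r^2p_r}{s_r^2}.$$
Since $M\ge m(r,w)$, we also have
$$\frac{2^L}{N}\le\frac CN\Big(\frac N{w^2}\Big)^{1/(1+\alpha)}=C\frac{r^2}{w^2}m(r,w)\le C\frac{r^2M}{w^2}.\tag{14}$$

For $L_0\le\ell<L$, choose one representative from $\mathcal G$ in each fibre of $\Pi_\ell$ that meets $\mathcal G$. Given $\bar g\in\mathcal G$, let $g_\ell$ be its representative. Set $g_L=\bar g$ and $g_{L_0-1}=f_0$. As $\Psi_{f_0}=0$,
$$\Psi_{\bar g}=\sum_{\ell=L_0}^L(\Psi_{g_\ell}-\Psi_{g_{\ell-1}}).$$

By (10), there are at most $\exp(C2^\ell)$ increments at level $\ell$. Each is bounded by a constant. By Lemma C.2, each has variance at most $CtM^{2/3}\varepsilon_\ell^{1/3}$. Here we use the bound $p_r$ at level $L_0$ and the distance bound at later levels.

Apply Bernstein's inequality and a union bound, with failure probability $2e^{-2^\ell}$ at level $\ell$. Summing over levels bounds the deviation by
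$$C\sqrt t\sum_{\ell=L_0}^LA_\ell+C\frac{2^L}N,\qquad A_\ell=M^{1/3}\varepsilon_\ell^{1/6}\sqrt{2^\ell/N}.$$
The last term is at most $CrM/w$, by (14). The sequence $A_\ell$ is geometric with ratio $2^{(3-\alpha)/6}$.

- If $\alpha<3$, its sum is at most $CA_L$. By (14), $A_L\le CrM/w$.
- If $\alpha=3$, there are $O(\log N)$ terms, each equal to $A_L\le CrM/w$.
- If $\alpha>3$, its sum is at most $CA_{L_0}\le CM^{1/3}p_r^{2/3}r/s_r$. Here $M=p_r(w/s_r)^{3/2}$, so the last expression equals $CrM/w$. ∎

### C.4 Proof of Theorem 4.1(a)

Apply Lemma C.3 to every pair in $\mathcal I$ and every power of two $t\in[1,2N]$. Together with Lemma C.1, this shows that, with probability at least $1-1/N$,
$$T_{r,w}(f^*,g)\ge cD_{r,w}(g)-C\sqrt{\Lambda_N(1+D(g))}$$
for all $g\in\Theta$ and all $(r,w)\in\mathcal I$. Adding the maximum and the minimum over $\mathcal I$ gives
$$U(f^*,g)\ge cD(g)-2C\sqrt{\Lambda_N(1+D(g))}\ge\frac c2D(g)-C'\Lambda_N.\tag{15}$$

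By antisymmetry, $\max_fU(f,f^*)\le C'\Lambda_N$. The definition of $\hat f$ then gives $U(f^*,\hat f)\le C'\Lambda_N$. By (15), $D(\hat f)\le C\Lambda_N$.

Since $\mathbf 1\{|B|>r\}\le v_{\hat f}$, inequality (11) proves the claim for $r$ on the grid. The exceptional training sets contribute at most $1/N\le M(r,w)$. For other $r$, round down to the grid, which changes $M$ by at most a constant factor. ∎

### C.5 Three variants

**Lemma C.4.** In each case below there is a learner, with output in $\Theta$, that satisfies the bound for all $\delta/2\le r\le N^\kappa$.

(i) On every task, $\mathbb P(|B|>r)\le Cp_r$.

(ii) On every independent task, $\mathbb P(|B|>r)\le Cm(r,r)$.

(iii) If the training precisions are revealed, then on every task $\mathbb P(|B|>r,\sigma\le r')\le Cm(r,r)$, where $r'$ is $r$ rounded down to the grid $\{2^i\delta/2\}$.

*Proof.* For (i), keep only the largest window $w$ for each $r$ in $\mathcal I$. Inequality (11) still holds. Now $M\asymp p_r$, so $L-L_0\le C$. The preceding proof applies with $\Lambda_N=1$.

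For (ii) and (iii), keep only the pairs $(r,r)$, and use $M=m(r,r)$ throughout the construction. In case (iii), also multiply $\Psi$ by $\mathbf 1\{\sigma\le r\}$. Inequality (13), and hence Lemma C.1, still holds.

In both cases, (12) gives, for $\bar g\in\mathcal G$,
$$\mathbb E\Psi_{\bar g}^2\le C\,\mathbb E[u_{\bar g}\mathbf 1\{\sigma\le r\}]\le CtM.$$
In case (ii), the first inequality uses independence and $\mathbb P(\sigma\le r)\ge c$.

We have $2^L\asymp NM\ge N^\epsilon$. One application of Bernstein's inequality, with a union bound over $\mathcal G$, therefore bounds the deviation by $C\sqrt t\,M$. This replaces Lemma C.3. The argument of Appendix C.4 gives $D(\hat f)\le C$ with probability at least $1-1/N$.

This proves (iii). For (ii), divide by $\mathbb P(\sigma\le r')\ge c$, using independence once more. ∎

## Appendix D. From prediction error to pass@k

### D.1 Proof of Theorem 4.2

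**Upper bound.** Use the learner of Theorem 4.1 with $\kappa=a/2$. Let $r(\sigma)$ be the smallest number $r_i=2^i\delta/2$, $i\ge0$, that is at least $\sigma$.

Suppose $|B|\le r(\sigma)$. If $\sigma\le\delta/2$, then $S\ge\mathbb P(|Z|\le1)$. Otherwise $[B-\delta,B+\delta]\subset[-4\sigma,4\sigma]$, so $S\ge c/\sigma$. These instances contribute at most
$$\mathbb E\,e^{-ck\min\{1,\sqrt\tau\}}\le e^{-ck}+C\int_0^\infty e^{-ck\sqrt u}\,u^{\beta/2-1}\,du\le Ck^{-\beta}.$$
This is the intrinsic-tail calculation of Levi (2026).

Since $\hat f\in\Theta$, we have $\mathbb EB^2\le C$. Markov's inequality gives $\mathbb P(|B|>N^{a/2})\le CN^{-a}$. Therefore
$$\mathbb P(|B|>r(\sigma))\le C\Lambda_N\sum_{r_i\le N^{a/2}}M(r_i,r_i)+CN^{-a}.$$
By (5) and (7),
$$M(r,r)\le r^{-2/(1+\alpha)}N^{-a}+r^{3/2}(r^2N^a)^{-(\beta+3/2)/(\beta+2a)}.$$
Both powers of $r$ are negative, because $(2\beta+3)/(\beta+2a)>3/2$. The sum is thus at most $CN^{-\nu}$.

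For independent tasks or revealed precisions, use Lemma C.4(ii) or (iii) instead. The corresponding sum is $\sum_im(r_i,r_i)\le CN^{-a}$.

**Lower bound.** We always have $S\le\delta/\sigma$. So the failure probability is at least $1/2$ on $\{\sigma\ge2k\delta\}$, which contributes $ck^{-\beta}$ by (4).

Next set
$$w=\delta,\qquad r=\delta\big(1+\sqrt{2\log2k}\big).\tag{16}$$
Then $r\le N^{1/3}$ for large $N$, so Proposition B.1 applies with $\kappa=1/3$. If $|B|>r$ and $\sigma\le\delta$, the Gaussian tail bound gives $S\le1/(2k)$. Hence
$$\mathbb E(1-S)^k\ge\tfrac12\,\mathbb P(|B|>r,\ \sigma\le\delta).\tag{17}$$

Proposition B.1(i) bounds the right side below by $cm(r,r)\ge cN^{-a}/\log2k$. This covers $\alpha\le3$, independent tasks and revealed precisions.

For $\alpha>3$, use part (iii), whose hypothesis holds because $p_r\to0$. Since $2a>3/2$ and $s_r\ge cN^{a/(\beta+2a)}$, it gives
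$$c\,p_rs_r^{-3/2}=c\,r^{-2}N^{-a}s_r^{2a-3/2}\ge\frac{cN^{-\nu}}{\log2k}.\qquad∎$$

### D.2 Proof of Proposition 4.3

Take $r,w$ from (16), with $\rho_j=1/2$ and $\theta^*_j=\mathbf 1\{j\ge j_1\}$. Consider the skills $J\le j\le2J$ of Appendix B.2 with $\varsigma=s_r$. Their total mass is at least $cp_r$.

In the empirical Gram matrix, each skill coordinate is decoupled from all others. For every penalty, the ridge coefficient $\hat\theta_j$ is therefore a nonnegative multiple of
$$W_j=2rn_j+\sum_{i\text{ in skill }j}\sigma_iZ_i.$$
Here $n_j$ counts the training instances of skill $j$, and the feature signs are absorbed into the Gaussians. If $W_j\le0$, then $|B|\ge2r$ on that skill.

Let $\bar n=Nq_j$. By (9), $\bar n\le s_r^2/(4r^2)$. If $\bar n\le18$, then $n_j=0$ with probability at least $c$, and in that event $W_j=0$.

If $\bar n>18$, then $s_r>r$, so $z_j\ge cs_r$. By Chebyshev's inequality, with probability at least $1/2$ we have $n_j\le2\bar n$ and at least $\bar n/4$ of these instances are hard. Given such training instances, $W_j\le0$ has probability at least
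$$\mathbb P\big(Z\le-8r\sqrt{\bar n}/z_j\big)\ge c.$$

Half the test instances of each skill have $\sigma\le\delta$. By (17), the failure rate is at least $cp_r$. The claim follows from (6). ∎

### D.3 Proof of Theorem 4.4

Set $r=k\delta$. For large $N$, we have $r\le N^{\kappa'}$ with a fixed $\kappa'\in(\kappa,1/2)$. We use the preceding results with $\kappa'$.

The $\delta$-neighbourhoods of $k$ answers have total length at most $2r$. Proposition B.1(iv), with $w=\delta$, gives the lower bound $cp_r$. Part (i) gives $cm(r,r)$ on independent tasks.

Conversely, $k$ answers spaced $2\delta$ apart and centred at $\hat f(x)$ pass whenever $|B|\le r$. Lemma C.4(i) and (ii) give the matching upper bounds. Formula (6) turns these into the stated rates. ∎

### D.4 Proof of Corollary 4.5

The rate $\mathcal L^{\rm td}$ is nonincreasing in both $N$ and $k$. For the lower bound, apply Theorem 4.2 at $N=\lfloor\mathcal C/c_N\rfloor$ and $k=\lfloor\mathcal C/c_k\rfloor$.

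For the upper bound, $\nu/\beta<1$, so the stated choice of $k$ leaves $N\asymp\mathcal C$. Theorem 4.2 then gives a failure rate of at most $\mathcal C^{-\nu+o(1)}$. ∎
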